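# Sublinear Time Quantum Attention via Damped Random Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $Q,K,V\in\mathbb R^{n\times d}$, attention is the matrix $D^{-1}AV$, where $A=\exp(QK^\top/\sqrt d)$ entrywise and $D=\mathrm{diag}(A\mathbf 1_n)$. Song, Xue, Zhang and Zhang showed that a quantum data structure can approximate its rows after a preprocessing whose cost scales as $n^{0.5}$. Their proof rests on recursive ridge leverage score sampling, quantum spectral approximation and quantum multivariate mean estimation.

We give a short proof that needs none of these tools. We select a few rows of $A$, estimate attention on those rows, and extend to the others by ridge regression. The selection is a single loop, analyzed by one determinant inequality. The only quantum results we cite are maximum finding, amplitude amplification and amplitude estimation. The proof also removes both hypotheses of the original theorem and lowers the preprocessing time to
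$$\widetilde O\big(n^{0.5}(s^3+s^2d+\epsilon^{-1}sd)\big),$$
where $\epsilon$ is the accuracy and $s-1$ is the statistical dimension of the exponential kernel. The time per query remains $\widetilde O(s^2+sd)$.

## 1 Introduction

Attention is the operation through which the tokens of a transformer interact [VSP+17], and its direct evaluation is quadratic in the sequence length $n$. After rescaling $Q$ and $K$ by $d^{-1/4}$, it reads
$$\mathrm{Att}(Q,K,V)=D^{-1}AV,\qquad A=\exp(QK^\top),\qquad D=\mathrm{diag}(A\mathbf 1_n).$$
In the *row query model*, one preprocesses the input and then reports single rows of this matrix on demand.

Let $E\in\mathbb R^{2n\times 2n}$ be the matrix of the kernel $\exp(\langle x,y\rangle)$ on the rows of $Q$ and $K$, and let $s_\lambda=\mathrm{tr}[E(E+\lambda I)^{-1}]$. The main theorem of Song, Xue, Zhang and Zhang [SXZZ26, Theorems 3.1 and 9.2] has two hypotheses: $(\epsilon\|A\|+\lambda\sqrt n)\|D^{-1}\|<1$, and a Nyström factor formed by their algorithm has full column rank. Put $\beta=(1-(\epsilon\|A\|+\lambda\sqrt n)\|D^{-1}\|)^{-1}$. The theorem gives a quantum data structure that, with probability $1-1/\mathrm{poly}(n)$, has the following properties.

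- The matrix $\widetilde R$ of its answers satisfies
$$\|\widetilde R-D^{-1}AV\|_F\le 3\beta\,\|D^{-1}\|\,(\epsilon\|A\|_F+\lambda\sqrt n)\,\|V\|_F.\tag{1}$$
- Preprocessing makes $\widetilde O(\epsilon^{-1}n^{0.5}s_\lambda)$ row queries to $Q,K$ and $\widetilde O(\epsilon^{-1}n^{0.5})$ to $V$. Its time is $\widetilde O(\epsilon^{-1}n^{0.5}(s_\lambda^3+s_\lambda^2d+d)+\epsilon^{-2}s_\lambda d)$.
- Each answer takes $\widetilde O(s_\lambda^2+s_\lambda d)$ time.

We prove this theorem with a different data structure and an elementary analysis. All of the guarantees are retained. In particular, $s_\lambda$ need not be known, and no logarithm of a condition number or of $\|E\|/\lambda$ is hidden in the costs.

**Quantum Computation Model.** The model is that of [SXZZ26]. Rows of $Q,K,V$ can be queried in superposition at cost $O(d)$, and memory is quantum-readable and classically writable. Real arithmetic is exact. A classical computation can be run in superposition at its classical cost, up to logarithmic factors.

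## 2 Preliminary

**Notation.** The rows of $Q,K,V,A$ are $q_i,k_i,v_i,a_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ for the eigenvalues of a positive semidefinite (PSD) matrix. For an index set $J$, the submatrices $X_{J*}$, $X_{*J}$ and $X_{JJ}$ keep the rows, the columns, or both. The notation $\widetilde O$ hides polylogarithmic factors in $n,d,1/\epsilon$. Throughout,
$$s=1+s_\lambda,\qquad \rho=\max_j\|v_j\|,\qquad \delta=(2n)^{-C},\qquad L=\lceil 8\ln(27n/\delta)\rceil,$$
where $C$ is a large constant. We assume $\rho>0$, since otherwise maximum finding detects $V=0$ and every answer is $0$.

**Numerical Linear Algebra.** For PSD $G$, let
$$\nu(G)=\sum_i\min\{1,\sigma_i(G)\},\qquad \Pi(G)=\prod_i\max\{1,\sigma_i(G)\}.$$
Both are monotone in the PSD order. Also $\ln\Pi(G)\le \mathrm{tr}[G]-\nu(G)$ and $\nu(E/\lambda)\le 2s_\lambda$. By interlacing, passing to a principal submatrix does not increase $\nu$. Weyl's inequality gives $\sigma_{i+k}(G+X)\le\sigma_i(G)$ for PSD $X$ of rank at most $k$, so $\nu(G+X)\le\nu(G)+k$.

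**Definition 2.1 (Weighted ridge regression).** Let $G=\Phi\Phi^\top\in\mathbb R^{n\times n}$, and let $W\succeq0$ be diagonal with support $J$. Put $M=I+\Phi^\top W\Phi$. The *residual* and the *regression matrix* are
$$B=\Phi M^{-1}\Phi^\top,\qquad H=BW.$$

With $N=(G_{JJ}+W_{JJ}^{-1})^{-1}$, the Woodbury identity gives
$$B=G-G_{*J}NG_{J*},\qquad HX=G_{*J}NX_{J*}.\tag{2}$$
So $B$ and $H$ do not depend on the choice of $\Phi$, and $HX$ uses only the rows of $X$ indexed by $J$.

**Lemma 2.2.** If $\|B\|\le2$, then

1. $\Phi^\top\Phi\preceq2(I+\Phi^\top W\Phi)$;
2. $(I-H)G(I-H)^\top\preceq2I$;
3. $\|HX\|_F^2\le2\|W^{1/2}X\|_F^2$ for every $X$ with $n$ rows.

*Proof.* The hypothesis says $\|\Phi M^{-1/2}\|^2\le2$, which is item 1. Since $\Phi^\top W\Phi=M-I$, we have $(I-H)\Phi=\Phi M^{-1}$. This gives the standard bias–variance identity
$$(I-H)G(I-H)^\top+BWB=\Phi M^{-2}\Phi^\top+\Phi M^{-1}(M-I)M^{-1}\Phi^\top=B.$$
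Both terms on the left are PSD, so each is at most $2I$. The first gives item 2. The second gives $\|BW^{1/2}\|^2\le2$, and hence item 3. ∎

**Quantum Primitives.** We cite three results. In the last two, a unitary prepares a state whose flag qubit is $1$ with an unknown probability $a$, and we count uses of the unitary and its inverse.

- *Maximum finding* [DH96] locates the maximum of $f:[n]\to\mathbb R$ with probability at least $1/2$, using $O(\sqrt n)$ evaluations.
- *Amplitude amplification* [BHMT02] produces, when $a>0$, the state conditioned on flag $1$ after an expected $O(a^{-1/2})$ uses.
- *Amplitude estimation* [BHMT02, Theorem 12] returns $a$ within $2\pi\sqrt a/t+\pi^2/t^2$ with probability at least $8/\pi^2$, after $O(t)$ uses.

The following consequences are standard. We include the proof for completeness.

**Lemma 2.3.** For $f:[n]\to\mathbb R_{\ge0}$, each of these procedures can be implemented with failure probability at most $\delta$.

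| Procedure | Output | Evaluations of $f$ and other operations |
|---|---|---|
| $\mathsf{Max}(f)$ | $\max_jf(j)$ | $\widetilde O(\sqrt n)$ |
| $\mathsf{Sample}(f)$, $f\ne0$ | $j$ with probability proportional to $f(j)$ | $\widetilde O(\sqrt n)$ |
| $\mathsf{List}(f,m)$, $m\ge1$ | the support of $f$ if its size is at most $m$, otherwise $\emptyset$ | $\widetilde O(\sqrt{nm})$ |
| $\mathsf{Sum}(f,\epsilon)$, $0<\epsilon<1$ | $\sum_jf(j)$ within $\epsilon\lVert f\rVert_2$ | $\widetilde O(\sqrt n/\epsilon)$ |

*Proof.* For $\mathsf{Max}$, repeat maximum finding and keep the largest value $\mu$. For any $g:[n]\to[0,1]$, two evaluations of $g$ prepare a uniform superposition over $j$ with a flag that is $1$ with probability $g(j)$. Then $a=\frac1n\sum_jg(j)$.

For $\mathsf{Sample}$, take $g=f/\mu$, so that $a\ge1/n$. Amplify and measure $j$. Conditioned on success, the distribution is exact.

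For $\mathsf{List}$, repeatedly amplify the indicator of the support elements not yet found. When $k$ of them remain, a search costs $\widetilde O(\sqrt{n/k})$ with high probability. Stop after more than $m$ finds, or when a search has run for $\widetilde O(\sqrt n)$ steps without one. The costs sum to $\widetilde O(\sqrt{nm})$.

For $\mathsf{Sum}$, we use dyadic classes as in [Hei02, Mon15]. Let $\ell=\lceil\log_2(2n/\epsilon)\rceil$, and form the classes $I_h=\{j:h/2<f(j)\le h\}$ for $h=\mu,\mu/2,\dots,\mu/2^{\ell-1}$. The entries outside all classes sum to at most $\epsilon\mu/2\le\epsilon\|f\|_2/2$. Apply amplitude estimation to $g=f\mathbf 1_{I_h}/h$ with $t=\lceil\sqrt n/\eta\rceil$ and $\eta=\epsilon/(46\ell)$. Since $a\le|I_h|/n$, we obtain the class sum $nha$ within
$$2\pi\eta h\sqrt{|I_h|}+\pi^2\eta^2h\le23\eta\|f\|_2=\frac{\epsilon}{2\ell}\|f\|_2 .$$
Take the median of $O(\log(\ell/\delta))$ runs for each class, and add the results. ∎

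Since $\|f\|_2\le\|f\|_1$, the value $\mathsf{Upper}(f):=\frac32\mathsf{Sum}(f,\frac13)$ lies in $[\|f\|_1,2\|f\|_1]$. Until the proof of Theorem 9.2, all calls are *ideal*: each behaves as the real call conditioned on success.

## 3 Technical Overview

### 3.1 Approximate the Attention Matrix via Damped Random Pivoting

We look for sparse weights $W$ such that $\|B\|\le2$ and $\mathbb E[W]\preceq\widetilde O(1)\cdot I$. To find them, we repeatedly draw $j$ with probability proportional to $B_{jj}$ and add a weight inversely proportional to that probability. The expected weight added is then the same for every index.

> **Algorithm 1.** $\mathsf{Pivot}(G)$, for PSD $G$ with positive diagonal.
>
> 1. Set $W\gets0$.
> 2. For $t=1,\dots,6nL$:
>    - Let $f(j)=B_{jj}$, where $B$ is the residual of the current $W$, evaluated by (2).
>    - Set $\gamma_t\gets(L/t)\cdot\mathsf{Upper}(f)$.
>    - Draw $j\gets\mathsf{Sample}(f)$ and add $\gamma_t/f(j)$ to $W_{jj}$.
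>    - Stop if $t=2\tau$, where $\tau$ is the first step with $\gamma_\tau\le6$.
> 3. Return $W$.

We would like to run this on $AA^\top/\lambda^2$, but an entry of that matrix is a sum over all keys. A first run on the keys yields an upper bound whose entries are cheap. A second run on this upper bound gives $\|A-HA\|\le2\lambda$.

### 3.2 Approximate the Normalization Factor via Regression

The matrix $H$ reads only $\widetilde O(s)$ rows of $A$, so we need only that many scalar row sums. Lemma 2.2 and the bound on $\mathbb E[W]$ control how their errors spread to the other rows. This replaces multivariate mean estimation.

Every true attention row has norm at most $\rho$. We enlarge an estimated denominator whenever the quotient would exceed this norm. This replaces the hypothesis on $D$.

### 3.3 Approximate the Value Matrix via Pairwise Independent Sampling

As in [SXZZ26], we sample rows of $V$ by their squared norms. The analysis is a variance computation, so a pairwise independent hash suffices. One median over independent copies of the whole structure then raises the success probability.

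### 3.4 Main Result

> **Algorithm 2.** Data structure for attention row queries.
>
> $\mathsf{Build}(\epsilon,\lambda)$ constructs one copy.
>
> 1. Set $W_K\gets\mathsf{Pivot}(\exp(KK^\top)/\lambda)$.
> 2. Define $G=\exp(QQ^\top)/\lambda+AW_KA^\top/\lambda^2$ implicitly, and set $W\gets\mathsf{Pivot}(G)$. Let $J,N,H$ be as in (2).
> 3. For $i\in J$, set $z_i\gets\mathsf{Sum}(j\mapsto A_{ij},\epsilon)$.
> 4. Set $\rho\gets\mathsf{Max}(j\mapsto\|v_j\|)$ and $Z\gets\mathsf{Upper}(j\mapsto\|v_j\|^2)$. Define $p_j=\min\{1,\|v_j\|^2/(\epsilon^2Z)\}$.
> 5. Draw independent uniform $\alpha,\alpha'\in[0,1)$, and let $\xi(j)$ indicate that $(\alpha+j\alpha')\bmod1<p_j$. Set $J_V\gets\mathsf{List}(\xi,20/\epsilon^2)$. Let $S_V$ have the columns $e_j/\sqrt{p_j}$ for $j\in J_V$.
> 6. Let $\widehat Y=[\,AS_VS_V^\top V,\ \rho z\,]$. Compute only its rows in $J$, and store $N\widehat Y_{J*}$.
>
> $\mathsf{Row}(i)$ queries one copy. It computes row $i$ of $H\widehat Y$, namely $(x,w)=G_{iJ}N\widehat Y_{J*}\in\mathbb R^d\times\mathbb R$. It sets $b_i=\max\{\|x\|,w\}/\rho$ and returns $x/b_i$, or $0$ if $b_i=0$.
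>
> $\mathsf{Preprocess}$ makes $T=L$ independent copies by $\mathsf{Build}(\epsilon/\kappa,\lambda/\kappa)$, where $\kappa=\Theta(L^{3/2})$ is fixed in Section 9.
>
> $\mathsf{Query}(i)$ obtains one candidate from each copy. Around each candidate it takes the smallest closed ball containing more than half of the candidates. It returns the center of the smallest such ball.

**Theorem 3.1 (Informal version of Theorem 9.2).** For all $Q,K,V$, all $\epsilon\in(0,1)$ and all $\lambda>0$, with probability $1-1/\mathrm{poly}(n)$ the answers of Algorithm 2 satisfy
$$\|\widetilde R-\mathrm{Att}(Q,K,V)\|_F\le\|D^{-1}\|\,(\epsilon\|A\|_F+\lambda\sqrt n)\,\|V\|_F .$$
On the same event, preprocessing takes $\widetilde O(n^{0.5}(s^3+s^2d+\epsilon^{-1}sd))$ time and each answer takes $\widetilde O(s^2+sd)$ time.

The table shows what replaces each part of the earlier proof.

| Task | [SXZZ26] | This paper |
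|---|---|---|
| Select landmarks | Recursive halving, matrix concentration and the reweighting argument of [MM17] | One loop and Lemma 6.1 |
| Estimate row sums | [AG23], built on quantum spectral approximation and [CHJ22] | Scalar amplitude estimation |
| Draw samples | Random string simulation from [ADW22], with doubling budgets | Single draws and a pairwise independent hash |
| Normalize | Perturbation of $D^{-1}$ under a hypothesis | A triangle inequality |

## 4 Related Work

**Transformers and Attention Mechanism.** The closest work is [SXZZ26], and we know of no other proof of its theorem. From it we keep the kernel $E$, the squared norm sampling of $V$ (due to [DKM06]) and the rowwise median (a device of [NY83]). Skyformer [CZJY21] had earlier embedded $A$ in a kernel matrix on queries and keys. WildCat [SM26] is a classical attention algorithm based on randomly pivoted Cholesky. Treating $V$ and $\mathbf 1_n$ together, and clipping the output to the range of the values, both appear there.

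**Adaptive Sampling.** Drawing pivots from the residual diagonal is the rule of adaptive sampling [DV06] and of randomly pivoted Cholesky [CETW25]. Their update is the limit $\gamma_t\to\infty$ of ours. Epperly [Epp26] bounded its spectral error in terms of the effective dimension, and [FMS+26] extended this to operators. That analysis combines a trace bound with an inequality for convex spectral cutoffs.

Section 6 shares three ideas with it: averaging a random rank-one projection, cutting off the spectrum, and cancelling the leading eigenvalues against the first residual traces. We use a single potential, and we keep the weights finite because our observations are noisy. Related reweighted sampling schemes appear in [LS15, CMP16], the latter with a determinant potential. Controlling regression noise through expected weights is familiar from active regression [CP19]. Sampling columns and then rows is used in [MW17].

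**Quantum Machine Learning.** Grover search is combined with limited independence in [ADW22]. Li [Li26] uses this combination to compute entire attention outputs and gradients in a different access model.

## 5 Conclusion

Sublinear time attention follows from ridge regression on a few adaptively chosen rows, with the quantum computer used only for search, sampling and scalar sums. As in [SXZZ26], the theorem assumes exact arithmetic, bounds the Frobenius error, and does not cover causal masks.

**Roadmap.** Section 6 analyzes Algorithm 1 and applies it to $A$. Section 7 treats the normalization, and Section 8 the sampling of $V$. Section 9 proves the main theorem.

## 6 Quantum Pivoting for the Exponential Kernel

We begin with the effect of one step on the potential $\Pi$.

**Lemma 6.1.** Let $G$ have positive diagonal, let $B$ be the residual of $W$, and let $x>0$ and $\gamma\ge\mathrm{tr}[B]/x$. Draw $j$ with probability $B_{jj}/\mathrm{tr}[B]$ and add $\gamma/B_{jj}$ to $W_{jj}$. The new residual satisfies $B'\preceq B$ and
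$$\mathbb E[\Pi(B')]\le\Pi(B)\cdot\frac{x+\nu(B)}{x+\mathrm{tr}[B]}.$$

*Proof.* No row of $\Phi$ is zero, so every $B_{jj}$ is positive. The unit vector $u=B^{1/2}e_j/\sqrt{B_{jj}}$ satisfies $\mathbb E[uu^\top]=B/\mathrm{tr}[B]$. Put $\theta=\gamma/(1+\gamma)$ and $P=(I-\theta uu^\top)^{1/2}$. By the Sherman–Morrison formula,
$$B'=B-\theta\,\frac{Be_je_j^\top B}{B_{jj}}=B^{1/2}P^2B^{1/2}.$$
Thus $B'\preceq B$, and $B'$ has the same eigenvalues as $PBP$.

Let $F$ be the positive part of $B-I$. In an eigenbasis of $B$, one checks that
$$B\preceq I+F,\qquad\det(I+F)=\Pi(B),\qquad(I+F)^{-1}FB=F,\qquad\mathrm{tr}[F]=\mathrm{tr}[B]-\nu(B).$$
Now $PBP\preceq I+PFP$, and every eigenvalue of the right side is at least $1$. Therefore
$$\Pi(B')\le\det(I+PFP)=\det(I+F-\theta Fuu^\top)=\Pi(B)\big(1-\theta\,u^\top(I+F)^{-1}Fu\big).$$
The expectation of the last factor is $1-\theta\,\mathrm{tr}[F]/\mathrm{tr}[B]$. Since $\theta\ge\mathrm{tr}[B]/(x+\mathrm{tr}[B])$, the claim follows. ∎

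**Theorem 6.2.** Let $G\in\mathbb R^{n\times n}$ be PSD with positive diagonal, and let $m=\lceil\nu(G)\rceil$. The output of $\mathsf{Pivot}(G)$ satisfies $\mathbb E[W]\preceq O(L^2)I$. With probability at least $1-\delta$, the algorithm stops within $6mL$ steps and its residual has norm at most $2$.

*Proof.* For the analysis, let the loop run forever. Let $B_t$ be the residual after $t$ steps, and put $\Pi_t=\Pi(B_t)$, $Z_t=\mathrm{tr}[B_{t-1}]$ and $x_t=t/L$. Then
$$Z_t/x_t\le\gamma_t\le2Z_t/x_t.$$
The sequences $\Pi_t$ and $Z_t$ are nonincreasing, and $\nu(B_t)\le m\le n$. Write $\mathbb E_t$ for expectation over the $t$-th draw, given all earlier steps and $\gamma_t$.

Step $t$ adds $\gamma_t/Z_t\le2L/t$ to each weight in conditional expectation. Summing over $t\le6nL$ proves the bound on $\mathbb E[W]$. We now apply Lemma 6.1 in three ranges of $t$.

*The first steps cancel the large eigenvalues.* Let $h\le m$ be the number of eigenvalues of $G$ above $1$. By (2), $G-B_{t-1}$ is PSD of rank less than $t$, so $Z_t\ge\sigma_1(B_{t-1})\ge\sigma_t(G)$ for $t\le h$. For these $t$, the lemma gives
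$$\mathbb E_t[\Pi_t]\le\Pi_{t-1}\cdot\frac{2n}{\sigma_t(G)}.$$
Since $\Pi_0=\prod_{t\le h}\sigma_t(G)$, we get $\mathbb E[\Pi_{mL}]\le\mathbb E[\Pi_h]\le(2n)^h\le2^{mL}$.

*Until time $\tau$, the potential halves.* Suppose $mL<t<\tau$. Then $x_t\ge m$, and $\gamma_t>6$ forces $Z_t>3x_t$. The lemma gives $\mathbb E_t[\Pi_t]\le\Pi_{t-1}/2$. The event $\{\tau>t\}$ is decided before the $t$-th draw, so
$$\mathbb E[\Pi_t\mathbf 1_{\tau>t}]\le\tfrac12\,\mathbb E[\Pi_{t-1}\mathbf 1_{\tau>t-1}]\qquad(t>mL).$$
As $\Pi_t\ge1$, it follows that $\Pr[\tau>3mL]\le2^{-2mL}\cdot2^{mL}\le2^{-L}$.

*After time $\tau$, its logarithm contracts.* Condition on the first $\tau$ steps, with $\tau\le3mL$. Then $\ln\Pi_\tau\le Z_\tau\le6\tau/L\le18n$. For $\tau<t\le2\tau$ we have $x_t+Z_t\le8\tau/L$. Jensen's inequality, the lemma and $\ln\Pi_{t-1}\le Z_t-\nu(B_{t-1})$ give
$$\mathbb E_t[\ln\Pi_t]\le\ln\Pi_{t-1}-\frac{Z_t-\nu(B_{t-1})}{x_t+Z_t}\le e^{-L/(8\tau)}\ln\Pi_{t-1}.$$
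So the conditional mean of $\ln\Pi_{2\tau}$ is at most $18ne^{-L/8}$. If $\|B_{2\tau}\|>2$, then $\ln\Pi_{2\tau}>\ln2$. By Markov's inequality, this has conditional probability at most $26ne^{-L/8}$.

The total failure probability is at most $2^{-L}+26ne^{-L/8}\le\delta$. ∎

**Corollary 6.3.** Steps 1 and 2 of $\mathsf{Build}(\epsilon,\lambda)$ give $\mathbb E[W]\preceq O(L^2)I$. With probability at least $1-2\delta$, all of the following hold.

- $\|A-HA\|\le2\lambda$, and $\|HX\|_F^2\le2\|W^{1/2}X\|_F^2$ for every $X$.
- $|J|=\widetilde O(s)$, and any row $G_{iJ}$ can be computed in $\widetilde O(s^2+sd)$ time.
- The two steps use $\widetilde O(n^{0.5}s)$ row queries and $\widetilde O(n^{0.5}(s^3+s^2d))$ time.

*Proof.* Apply Theorem 6.2 to both runs, conditioning on $W_K$ for the second. This bounds $\mathbb E[W]$, and with probability at least $1-2\delta$ both runs succeed. Assume that they do.

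*Error.* Factor $E/\lambda=\Phi\Phi^\top$, and split the rows of $\Phi$ into $\Phi_Q$ and $\Phi_K$, so that $A=\lambda\Phi_Q\Phi_K^\top$. Item 1 of Lemma 2.2 for the first run gives
$$AA^\top=\lambda^2\Phi_Q\Phi_K^\top\Phi_K\Phi_Q^\top\preceq2\lambda^2\Phi_Q(I+\Phi_K^\top W_K\Phi_K)\Phi_Q^\top=2\lambda^2G.$$
Item 2 for the second run now gives $\|(I-H)A\|^2\le4\lambda^2$, and item 3 is the bound on $HX$.

*Size.* Both $\exp(KK^\top)$ and $\exp(QQ^\top)$ are principal submatrices of $E$. So the first run takes $O(sL)$ steps, and the support $J_K$ of $W_K$ has size $O(sL)$. Then $\nu(G)\le2s_\lambda+|J_K|$, so the second run takes $O(sL^2)$ steps.

*Cost.* Store the selected keys, the selected queries, the matrix $A_{JJ_K}$ and the current inverse $N$. In the second run, one query to $q_i$ gives $A_{iJ_K}$ in $\widetilde O(sd)$ time. From it we compute $G_{ii}$, $G_{iJ}$ and $B_{ii}=G_{ii}-G_{iJ}NG_{Ji}$ in $\widetilde O(s^2+sd)$ time. The first run obeys the same bound, since its entries are single kernel values.

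Each step makes $\widetilde O(\sqrt n)$ such evaluations. It then changes one diagonal entry of $N^{-1}$ or appends a row and a column. So $N$ is updated in $\widetilde O(s^2)$ time by Sherman–Morrison or block inversion. There are $\widetilde O(s)$ steps in total. ∎

## 7 Dividing by the Normalization Factor

The next lemma bounds the error of a quotient using only the true denominator.

**Lemma 7.1.** Let $c>0$, and let $y\in\mathbb R^d$ have $\|y\|\le\rho$. Given $(x,w)\in\mathbb R^d\times\mathbb R$, put $b=\max\{\|x\|,w\}/\rho$. Let $r=x/b$, with $r=0$ if $b=0$. Then
$$c\,\|r-y\|\le2\,\|(x,w)-(cy,c\rho)\|.$$

*Proof.* Let $\Delta$ be the norm on the right. The function $\max\{\|x\|,w\}$ is $1$-Lipschitz and equals $c\rho$ at $(cy,c\rho)$, so $\rho|b-c|\le\Delta$. In all cases $x=br$ and $\|r\|\le\rho$. Hence $c(r-y)=(c-b)r+(x-cy)$ has norm at most $2\Delta$. ∎

## 8 Approximate Matrix Products by Pairwise Independent Sampling

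**Lemma 8.1.** Fix $Z\in[\|V\|_F^2,2\|V\|_F^2]$, and let $p_j$ and $\xi$ be as in Algorithm 2. Let $\Omega$ be diagonal with $\Omega_{jj}=\xi(j)/p_j$, read as $0$ if $p_j=0$. Then $S_VS_V^\top=\Omega$ with probability at least $19/20$, and every fixed $a\in\mathbb R^n$ satisfies
$$\mathbb E\|a^\top(\Omega-I)V\|^2\le2\epsilon^2\|a\|^2\|V\|_F^2.$$

*Proof.* Modulo $1$, the value $\alpha+j\alpha'$ is uniform and independent of $\alpha'$. For $j'\ne j$, the difference $(j'-j)\alpha'$ is uniform and depends only on $\alpha'$. So the $\xi(j)$ are pairwise independent with means $p_j$.

Since $\sum_jp_j\le\epsilon^{-2}$, Markov's inequality shows that the cap in $\mathsf{List}$ is exceeded with probability at most $1/20$. This proves the first claim. For the second, $p_j=0$ only when $v_j=0$, and the cross terms vanish. The expectation is therefore
$$\sum_{j:\,0<p_j<1}\Big(\frac1{p_j}-1\Big)a(j)^2\|v_j\|^2\le\epsilon^2Z\|a\|^2.\qquad∎$$

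## 9 Put Things Together

**Lemma 9.1.** Let $\widehat R$ be the matrix of answers of $\mathsf{Row}$ after $\mathsf{Build}(\epsilon,\lambda)$. There is an absolute constant $C_0\ge1$ such that, with probability at least $3/4$,
$$\|D(\widehat R-D^{-1}AV)\|_F\le C_0L\,\big(\epsilon\|A\|_F\|V\|_F+\lambda\sqrt n\,\rho\big).$$

*Proof.* Let $Y=A[\,V,\ \rho\mathbf 1_n\,]$. Its $i$-th row is $D_{ii}(y_i,\rho)$, where $y_i$ is the true attention row. As a convex combination of rows of $V$, the vector $y_i$ has norm at most $\rho$. Applying Lemma 7.1 to every row gives
$$\|D(\widehat R-D^{-1}AV)\|_F\le2\|H\widehat Y-Y\|_F.$$
We split
$$H\widehat Y-Y=H(\widehat Y-Y)-(A-HA)[\,V,\ \rho\mathbf 1_n\,].$$
On the event of Corollary 6.3, this has Frobenius norm at most
$$\sqrt2\,\|W^{1/2}(\widehat Y-Y)\|_F+2\lambda\sqrt{2n}\,\rho.$$

Step 3 guarantees $|z_i-D_{ii}|\le\epsilon\|a_i\|$ for $i\in J$. When $S_VS_V^\top=\Omega$, the quantity $\|W^{1/2}(\widehat Y-Y)\|_F^2$ equals
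$$\Gamma:=\sum_{i\in J}W_{ii}\Big(\|a_i^\top(\Omega-I)V\|^2+\rho^2(z_i-D_{ii})^2\Big).$$
The hash is independent of $W$ and $Z$. Lemma 8.1 and $\rho\le\|V\|_F$ therefore give
$$\mathbb E[\Gamma]\le3\epsilon^2\|V\|_F^2\sum_{i=1}^n\mathbb E[W_{ii}]\,\|a_i\|^2=O(L^2)\,\epsilon^2\|A\|_F^2\|V\|_F^2.$$
By Markov's inequality, $\Gamma\le20\,\mathbb E[\Gamma]$ except with probability $1/20$. The three events we used fail with total probability at most $2\delta+1/10\le1/4$. ∎

We fix $\kappa=3C_0L^{3/2}$ in Algorithm 2.

**Theorem 9.2 (Formal version of Theorem 3.1).** Let $Q,K,V\in\mathbb R^{n\times d}$, $\epsilon\in(0,1)$ and $\lambda>0$. Algorithm 2 accesses its input only through row queries. It draws $T=O(\log n)$ sampling matrices $S_V^{(t)}$, and implicitly defines a positive diagonal matrix $\widetilde D$ and a matrix $\widetilde A$. Its answer to query $i$ is
$$\widetilde r_i=e_i^\top\widetilde D^{-1}\widetilde A\,S_V^{(t_i)}S_V^{(t_i)\top}V$$
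for an index $t_i$ chosen at query time. With probability $1-1/\mathrm{poly}(n)$, the following hold simultaneously.

- We have $\|\widetilde A-A\|\le\lambda$, and the matrix $\widetilde R$ with rows $\widetilde r_i$ satisfies
$$\|D(\widetilde R-D^{-1}AV)\|_F\le\epsilon\|A\|_F\|V\|_F+\lambda\sqrt n\,\rho.\tag{3}$$
- Preprocessing makes $\widetilde O(\epsilon^{-1}n^{0.5}s)$ row queries to $Q,K$ and $\widetilde O(\epsilon^{-1}n^{0.5})$ to $V$. It takes $\widetilde O(n^{0.5}(s^3+s^2d+\epsilon^{-1}sd))$ time.
- Every query takes $\widetilde O(s^2+sd)$ time.

*Proof.* The algorithm makes $O(TnL)$ calls to Lemma 2.3, each with fresh randomness. It can therefore be coupled to the ideal execution so that they differ with probability $O(TnL\delta)$.

In the ideal execution, Corollary 6.3 holds for all copies except with probability $2T\delta$. Call a copy *good* if it satisfies Lemma 9.1 with parameters $\epsilon/\kappa$ and $\lambda/\kappa$. By Hoeffding's inequality, more than half of the copies are good except with probability $e^{-T/8}\le\delta$. Taking $C$ large makes the total failure probability smaller than any prescribed inverse polynomial. Assume that all these events hold.

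*Error.* Let $r_i^{(t)}$ be the candidate from copy $t$, and let $\Delta_i=\max_{t\text{ good}}\|r_i^{(t)}-y_i\|$. The ball of radius $2\Delta_i$ about a good candidate contains all good candidates. So the ball selected by $\mathsf{Query}$ has radius at most $2\Delta_i$. That ball holds a majority of the candidates, hence a good one, and so $\|\widetilde r_i-y_i\|\le3\Delta_i$. Writing $\mathcal E$ for the right side of (3), we obtain
$$\sum_iD_{ii}^2\|\widetilde r_i-y_i\|^2\le9\sum_{t\text{ good}}\sum_iD_{ii}^2\|r_i^{(t)}-y_i\|^2\le9T\Big(\frac{C_0L\,\mathcal E}{\kappa}\Big)^2=\mathcal E^2 .$$

*Form of the answers.* Let $t_i$ be the selected copy, with ties broken by index. Let row $i$ of $\widetilde A$ be row $i$ of $H^{(t_i)}A$. Let $\widetilde D_{ii}$ be that copy's $b_i$, or $1$ if $b_i=0$, in which case the numerator is also $0$. This gives the stated formula. For every unit vector $x$,
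$$\|(\widetilde A-A)x\|^2\le\sum_t\|(H^{(t)}A-A)x\|^2\le T(2\lambda/\kappa)^2\le\lambda^2.$$

*Running time.* Since $s_{\lambda/\kappa}\le\kappa s_\lambda$, the rescaling and the repetition cost only polylogarithmic factors. Each copy has the following costs.

- Steps 1 and 2 are covered by Corollary 6.3.
- Step 3 makes $\widetilde O(\epsilon^{-1}n^{0.5}s)$ evaluations. Each uses one row of $K$ and $O(d)$ time.
- Steps 4 and 5 make $\widetilde O(\epsilon^{-1}n^{0.5})$ evaluations. Each uses one row of $V$ and $O(d)$ time.
- Step 6 reads $|J_V|$ rows of $K$ and $V$, where $|J_V|\le\min\{n,20\kappa^2/\epsilon^2\}=\widetilde O(\epsilon^{-1}n^{0.5})$. It takes $\widetilde O(s|J_V|d+s^2d)$ time.

A query computes $G_{iJ}$ and multiplies it by the stored matrix, in $\widetilde O(s^2+sd)$ time per copy. Choosing among the candidates takes $\widetilde O(d)$ time. ∎

**Corollary 9.3.** The main theorem of [SXZZ26], as stated in Section 1, holds.

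*Proof.* Inequality (3) implies (1), because $\|X\|_F\le\|D^{-1}\|\,\|DX\|_F$, $\rho\le\|V\|_F$ and $\beta\ge1$. The hypothesis on $D$ gives
$$\lambda\sqrt n<D_{11}\le\sqrt n\,\|A\|\le\sqrt n\,\|E\|.$$
Hence $s_\lambda>1/2$ and $s\le3s_\lambda$. Every cost in Theorem 9.2 is therefore within the corresponding bound in Section 1. ∎

## References

- [ADW22] S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation, and Laplacian solving. *SIAM J. Comput.* 51(6), 2022.
- [AG23] S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
- [CETW25] Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.
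- [CHJ22] A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- [CMP16] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. arXiv:1604.05448.
- [CP19] X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- [CZJY21] Y. Chen, Q. Zeng, H. Ji and Y. Yang. Skyformer: Remodel self-attention with Gaussian kernel and Nyström method. *NeurIPS*, 2021.
- [DH96] C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
- [DKM06] P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.* 36(1), 2006.
- [DV06] A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. *RANDOM*, 2006.
- [Epp26] E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.
- [FMS+26] Q. Fang, J. Mou, L. Shi, M. Xu and R. Zhang. Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473.
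- [Hei02] S. Heinrich. Quantum summation with an application to integration. *J. Complexity* 18, 2002.
- [Li26] X. Li. Quantum search-assisted sampled attention: Paid classical access, batched coherent evaluation, and complexity bounds. arXiv:2612.38629.
- [LS15] Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.
- [MM17] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- [Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A* 471, 2015.
- [MW17] C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.
- [NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- [SM26] T. Schröder and L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.
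- [SXZZ26] Z. Song, J. Xue, J. Zhang and L. Zhang. Sublinear time quantum algorithm for attention approximation. arXiv preprint, 2026, corrected version.
- [VSP+17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
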